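\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{prop}{Proposition}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks[1]

\title{\LARGE\textbf{Exact Conditions for Trap-Free Attitude Control\\
on $\SO$ with a Keep-Out Cone}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines exactly when the product of a weighted trace error and a
barrier on $\SO$ has no spurious local minimum, wherever a single keep-out cone
of half-angle at most $90^\circ$ is placed. For the logarithmic barrier of
Kulumani and Lee, with parameter $\alpha$, the condition is
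$1\le\alpha\le\alpha^*(\kappa)$. Here $\kappa$ is the condition number of the
trace error, and $\alpha^*$ is explicit in terms of the root of a cubic. The
interval is bounded unless the weights are equal, and it is empty once $\kappa$
exceeds a constant close to $1.385$. In contrast, the quotient of the trace
error by the constraint margin has exactly two critical points for all weights.
Among smooth combinations of these two quantities that increase with the error,
vanish with it, and are maximal on the constraint boundary, only the increasing
functions of the quotient work for all weights. For several disjoint forbidden
regions, a sufficiently large $\alpha$ succeeds in every arrangement if and only
if the weights are equal. These conditions also decide almost global convergence
of the associated adaptive controller, for a constant disturbance and gains
satisfying one explicit inequality.
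\end{abstract}

\section{Introduction}

A spacecraft that carries a sensitive instrument must often change its attitude
without pointing that instrument near the Sun. Potential functions give a
closed-form feedback for this task. The topology of the rotation group rules out
global convergence under continuous feedback~\cite{bhat}, so the potential must
have some undesired critical points. Saddle points are acceptable, since they
attract a set of measure zero. An undesired local minimum is a more serious
defect, because it captures an open set of initial states.

Kulumani and Lee~\cite{KL} introduced a potential of this type directly on
$\SO$. They multiply the trace error, weighted by a matrix $G$, by a logarithmic
barrier whose sharpness is set by a parameter $\alpha$. The weights are required
to be distinct, as is customary in geometric control, because this makes the
trace error a Morse function~\cite{kod,bullo}. The stability analysis
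in~\cite{KL} is local. In practice $G$ and $\alpha$ are fixed in advance, whereas
the position of the cone relative to the target changes with each maneuver. This
leads to the question studied here: \emph{for which $G$ and $\alpha$ is it
impossible for a keep-out cone to create a spurious local minimum?}

The standard method for excluding such minima is due to Koditschek and
Rimon~\cite{KR}. In a Euclidean ball with disjoint spherical obstacles, they show
that it suffices to make the barrier sharp enough. The method was extended to
sufficiently curved obstacles in~\cite{FK}. The work closest to ours is that of
Paternain, Koditschek and Ribeiro~\cite{PKR}, who allow an anisotropic convex
attractive term. They give a sufficient condition that compares its condition
number with the curvature of the obstacles, and they illustrate its tightness by
placing an obstacle along the softest direction. We borrow that placement in our
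constructions. These results hold for a sufficiently large tuning parameter and
do not give the exact set of parameters that work. Necessary conditions are
described as an open problem in~\cite[Remark~4]{PKR}.

Almost global stabilization on spheres has been achieved for conic obstacles
in~\cite{BD} and for star-shaped obstacles in~\cite{ST1,ST2}. The obstacles in
these explicit designs are contractible. A pointing constraint leaves the roll
about the instrument free, and it therefore removes a solid torus from $\SO$. As
a result, these designs apply to the pointing direction, but not directly to the
full attitude under a pointing constraint.

For the full attitude, logarithmic barriers were developed in terms of
quaternions in~\cite{LM}. More recently, Barman, Kumar and Gupta~\cite{BKG} noted
that barrier-based controllers on $\SO$ may converge to undesired critical
points. They combine the logarithmic factor with a different attractive term,
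which is not smooth at half-turns. They remove the half-turns from the domain and
give sufficient conditions for a unique minimum. We are not aware of a necessary
and sufficient condition in this literature.

This paper gives such a condition for one cone and for every decreasing barrier
that multiplies the trace error. For the function of~\cite{KL} it is an explicit
interval of values of $\alpha$. The interval has a finite upper end whenever the
weights are distinct, so sharpening the barrier eventually \emph{creates} minima.
The same criterion gives a closed-form threshold for the Koditschek--Rimon
formula, applied to the trace error and one cone, at every finite order.

Furthermore, we show that the reciprocal barrier needs no tuning for one cone,
and that it is essentially the only design with this property in a class much
wider than products. For several disjoint forbidden regions, we show that tuning
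by a large $\alpha$ is always successful precisely when the weights are equal.
Finally, these statements are transferred to the closed-loop rigid body.

\section{Problem Formulation}

\subsection{Attitude Dynamics}

Let $R\in\SO$ be the attitude of a rigid body with inertia matrix $J\succ0$, and
let $\Omega\in\R^3$ be its angular velocity in the body frame. Under a control
moment $u$ and an unknown constant moment $\Delta\in\R^3$,
\begin{equation}\label{eq:dyn}
J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega,
\end{equation}
where $\hat xy=x\times y$. We write $\vee$ for the inverse of the hat map and
$\lambda_M$ for the largest eigenvalue of $J$.

For a desired attitude $R_d$ and weights $G=\diag[g_1,g_2,g_3]\succ0$, the trace
error is
\begin{equation}
A(R)=\tfrac12\tr\left[G(I-R_d^TR)\right].
\end{equation}
Repeated weights are allowed unless stated otherwise. Let $m_1\le m_2\le m_3$ be
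the three sums $g_i+g_j$, $i<j$. The condition number of the Hessian of $A$ at
$R_d$ is
\[
\kappa=m_3/m_1 ,
\]
and $\kappa=1$ exactly when the three weights are equal.

\subsection{State Inequality Constraint}

A \emph{cone} is a triple $(r,v,\theta)$, consisting of a body-fixed direction
$r\in\Sph^2$, an inertial direction $v\in\Sph^2$, and a half-angle
$0<\theta\le90^\circ$. Its margin and feasible set are
\begin{equation}
\sigma(R)=\frac{\cos\theta-r^TR^Tv}{1+\cos\theta}\le1,\qquad
\F=\{R\in\SO\mid\sigma(R)>0\}.
\end{equation}
The cone is \emph{admissible} if $\sigma_d=\sigma(R_d)$ is positive.

A \emph{barrier} is a positive $C^2$ function $\beta$ on $(0,1]$ with $\beta'<0$
and $\beta(\sigma)\to\infty$ as $\sigma\to0$. It defines the configuration error
function
\begin{equation}\label{eq:psi}
\Psi(R)=A(R)\,\beta(\sigma(R)),\qquad R\in\F .
\end{equation}
The function of~\cite{KL} corresponds to $\beta=1-\frac1\alpha\ln\sigma$ with
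$\alpha>0$.

We say that $\Psi$ has the \emph{strict saddle property} if its Hessian has a
negative eigenvalue at every critical point other than $R_d$. A \emph{trap} is an
open set $U\subset\SO$, with closure in $\F\setminus\{R_d\}$, that contains a
point where $\Psi$ is strictly less than $\min_{\partial U}\Psi$. A trap contains
a spurious local minimum, while the strict saddle property excludes one. Since a
trap is defined by strict inequalities on a compact set, it survives small
changes of the cone. We also use this notion for the limiting cones with
$\sigma_d=0$ or $\theta=0$.

\section{Attitude Error Functions on $\SO$ without Traps}

Both $A$ and $\sigma$ are quadratic forms in the unit quaternion. This fact is
well known~\cite{MC,LM}, and we use quaternions only as a tool for the analysis.
Let $\pm q\in\Sph^3$ represent $R_d^TR$, and let $n_0$ be the identity
quaternion. The first proposition collects the resulting formulas.

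\begin{prop}[Variations of the Error Function]\label{prop:var}
The following properties hold.
\begin{enumerate}[(i)]
\item $A=q^TMq$, where $Mn_0=0$ and $Mn_i=m_in_i$ for an orthonormal basis
$n_0,n_1,n_2,n_3$ of $\R^4$.
\item $\sigma=1-q^TQq$, where $Q=P/a$, $a=\cos^2(\theta/2)$, and $P$ is an
orthogonal projection of rank two determined by $(r,v)$. Every such projection
arises from some $(r,v)$.
\item Fix $q\ne\pm n_0$. Let $f$ be $C^2$ near $\sigma(q)$, with
$f(\sigma(q))=A(q)$ and $f'>0$. Define the functions
\[
E=A-f(\sigma),\qquad \xi=f/f'-\sigma ,
\]
and, with all scalars evaluated at $q$, define
\[
\tau=f'=\frac{A}{\sigma+\xi},\qquad K=M+\tau\left(Q-(1+\xi)I\right).
\]
At $q$, the derivative of $E$ along $w\perp q$ is $2w^TKq$, and the Hessian of
$E$ is $2H$, where
\begin{equation}\label{eq:H}
H(w)=w^TKw+\frac{2\xi'}{A}\left(\tau\,w^TQq\right)^2 .
\end{equation}
\item Let $\gamma=n_0\cdot q$, and let $w_d=n_0-\gamma q$ be the tangent
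direction toward the desired attitude. The derivative of $E$ along $w_d$ vanishes
if and only if
\begin{equation}\label{eq:stat}
n_0^TQq=(1+\xi)\gamma ,
\end{equation}
and in that case
\begin{equation}\label{eq:rad}
H(w_d)=A\left(2\xi'\gamma^2-\frac{\sigma_d+\xi}{\sigma+\xi}\right).
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:var}. \end{proof}

For the product~\eqref{eq:psi} we take $f=\Psi(q)/\beta$. Then
$\Psi-\Psi(q)=\beta E$. Hence $q$ is critical for $\Psi$ exactly when it is
critical for $E$, and the two Hessians then differ by a positive factor. In this
case
\begin{equation}\label{eq:xi}
\xi(\sigma)=-\frac{\beta(\sigma)}{\beta'(\sigma)}-\sigma
\end{equation}
depends only on the barrier. It vanishes identically exactly when $\beta$ is a
multiple of $1/\sigma$. This one function decides whether any cone can create a
trap.

\begin{prop}[Exact Criterion]\label{prop:crit}
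For a barrier $\beta$, define
\begin{gather}
\T=\left\{\sigma\in(0,1)\;\middle|\;
\frac{2\xi'(1-\sigma)}{(1+\xi)^2}>\frac{\xi}{\sigma+\xi}\right\},\\
D(\sigma)=\frac{\xi(1-\sigma)}{(\sigma+\xi)(1+\xi)},\qquad
\kappa_\beta=1+\inf_{\T}D ,
\end{gather}
with $\kappa_\beta=\infty$ if $\T$ is empty.
\begin{enumerate}[(i)]
\item If
\begin{equation}\label{eq:crit}
\xi\ge0\ \text{ on }(0,1]\qquad\text{and}\qquad\kappa\le\kappa_\beta ,
\end{equation}
then $\Psi$ has the strict saddle property for every admissible cone.
\item If~\eqref{eq:crit} fails, then $\Psi$ has a trap for a nonempty open set of
admissible cones.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:crit}. \end{proof}

The proof tests a critical point in two directions. The first is $w_d$, and
stability in that direction forces $\sigma\in\T$. The second moves around the
cone, and stability in that direction forces $\kappa>1+D(\sigma)$. All of the
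estimates involved become equalities in one configuration, in which $R_d$ lies on
the constraint boundary and the cone blocks the rotation about the softest axis.
This is why the criterion is exact. In particular, the middle value $m_2$ plays
no role.

\subsection{Logarithmic and Power Barriers}

We now evaluate the criterion for the barrier of~\cite{KL}. We also treat
$\beta=\sigma^{-1/k}$, because the Koditschek--Rimon formula
$A/(A^k+\sigma)^{1/k}$ is obtained from $A\sigma^{-1/k}$ by an increasing change
of scale.

\begin{prop}[Range of the Barrier Parameter]\label{prop:log}
Condition~\eqref{eq:crit} takes the following forms.
\begin{enumerate}[(i)]
\item For $\beta=1-\frac1\alpha\ln\sigma$, it is
\begin{equation}\label{eq:window}
1\le\alpha\le\alpha^*(\kappa).
\end{equation}
Here $\alpha^*(1)=\infty$. For $\delta=\kappa-1>0$, let $b$ be the unique
solution in $(2,\infty)$ of
\begin{equation}\label{eq:cubic}
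2\delta(1+b\delta)=1+\frac1{b(b-2)} .
\end{equation}
Then
\begin{equation}\label{eq:astar}
\alpha^*(\kappa)=b+\ln\frac{b-1-b\delta}{(b-1)(1+b\delta)} ,
\end{equation}
with $\alpha^*=-\infty$ if $b-1-b\delta\le0$. As $\kappa\to1$, we have
$2(\kappa-1)^2\alpha^*(\kappa)\to1$.
\item For $\beta=\sigma^{-1/k}$, it fails if $0<k<1$ and holds for all weights if
$k=1$. For $k>1$ it is
\begin{equation}\label{eq:KR}
\kappa\le1+\frac{\sqrt{2k-1}-1}{2k} .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:log}. \end{proof}

Two familiar design rules are therefore in conflict. Distinct weights are chosen
to make the critical points of $A$ nondegenerate, and a sharp barrier is chosen
to remove spurious minima. By~\eqref{eq:window} and~\eqref{eq:KR}, distinct
weights together with a sufficiently sharp barrier always produce a trap for some
admissible cone.

\subsection{Reciprocal Barrier}

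The order $k=1$ is exceptional. It tolerates every $\kappa$, although the right
side of~\eqref{eq:KR} tends to one as $k\to1$. To see how special it is, we allow
general functions $\Psi=\Phi(A,\sigma)$. A \emph{combination rule} is a $C^2$ map
$\Phi:(0,\infty)\times(0,1]\to(0,\Phi_\infty)$, where $\Phi_\infty\le\infty$,
such that
\[
\frac{\partial\Phi}{\partial A}>0,\qquad
\lim_{A\to0}\Phi(A,\sigma)=0,\qquad
\lim_{\sigma\to0}\Phi(A,\sigma)=\Phi_\infty .
\]
Each limit is taken with the other argument fixed. This class contains all
products~\eqref{eq:psi} and the Koditschek--Rimon formula.

\begin{prop}[Uniqueness of the Reciprocal Barrier]\label{prop:rec}
The following statements hold.
\begin{enumerate}[(i)]
\item For all weights and every admissible cone, $A/\sigma$ has exactly two
critical points in $\F$. They are the nondegenerate minimum $R_d$ and a
nondegenerate saddle of index one.
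\item Fix any $\theta\in(0,90^\circ]$ and a combination rule $\Phi$. Suppose that
$\Phi(A,\sigma)$ has no trap, for all distinct positive weights and all
admissible cones of half-angle $\theta$. Then
\[
\Phi(A,\sigma)=\Phi(A/\sigma,1)\qquad\text{for all }A>0,\ 0<\sigma\le1 .
\]
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:rec}. \end{proof}

Part (i) follows from classical linear algebra once $A/\sigma$ is recognized as a
generalized Rayleigh quotient. The main content is the converse (ii). The
attitude error vector of $A/\sigma$ is
\[
e_R=\frac{(GR_d^TR-R^TR_dG)^\vee}{2\sigma}
+\frac{A\;(r\times R^Tv)}{(1+\cos\theta)\,\sigma^2},
\]
so this design has no barrier parameter and is no harder to evaluate than the
logarithmic one.

\subsection{Multiple Constraints}

For admissible cones with margins $\sigma_1,\dots,\sigma_N$, the function
proposed in~\cite{KL} is
\begin{equation}\label{eq:multi}
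\Psi=A\left(1-\frac1\alpha\sum_{i=1}^N\ln\sigma_i\right)
\qquad\text{on }\F=\bigcap_{i=1}^N\{\sigma_i>0\}.
\end{equation}
We now adopt the viewpoint of~\cite{KR}, in which the obstacles are given first
and $\alpha$ is chosen afterwards. The cones may belong to different instruments.

\begin{prop}[Tuning by a Sharp Barrier]\label{prop:multi}
The following statements hold for~\eqref{eq:multi}.
\begin{enumerate}[(i)]
\item Suppose that the weights are equal and that the sets
$\{\sigma_i\le0\}\subset\SO$ are pairwise disjoint. Then $\Psi$ has the strict
saddle property for all sufficiently large $\alpha$.
\item Suppose that the weights are not all equal, and let $0<\theta<90^\circ$.
Then there is a single admissible cone of half-angle $\theta$ for which $\Psi$
has a trap for all sufficiently large $\alpha$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{app:multi}. \end{proof}

The threshold for $\alpha$ in (i) depends on the arrangement, and we do not
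estimate it. For a single instrument, the hypothesis says that the closed cones
in the inertial frame have no direction in common.

\subsection{Adaptive Control}

Let $e_R\in\R^3$ be the gradient of $\Psi$ in the body frame, so that
$\dot\Psi=e_R\cdot\Omega$. For the constant disturbance in~\eqref{eq:dyn}, the
adaptive controller of~\cite{KL} is
\begin{equation}\label{eq:ctrl}
u=-k_Re_R-k_\Omega\Omega+\Omega\times J\Omega-\bar\Delta,\qquad
\dot{\bar\Delta}=k_\Delta(\Omega+c\,e_R),
\end{equation}
with positive gains. The next proposition shows that the conditions above govern
this closed loop. Its proof uses established tools, namely total
energy~\cite{kod} and the \L ojasiewicz inequality~\cite{HJ}. A gain condition
that does not involve the Hessian of the potential was obtained for a related
integral controller in~\cite{ZSL}.

\begin{prop}[Closed-Loop Dichotomy]\label{prop:loop}
Let $\Psi$ be given by~\eqref{eq:psi} with a barrier that is real analytic on
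$(0,1]$, or by~\eqref{eq:multi}, and let the cones be admissible. Suppose that
\begin{equation}\label{eq:gain}
c\,k_\Delta\lambda_M<k_Rk_\Omega .
\end{equation}
Then every solution of~\eqref{eq:dyn} and~\eqref{eq:ctrl} with $R(0)\in\F$ keeps
its attitude in a compact subset of $\F$ and converges to an equilibrium. The
equilibrium $(R,\Omega,\bar\Delta)=(R_d,0,\Delta)$ is stable, and the following
statements hold.
\begin{enumerate}[(i)]
\item If $\Psi$ has the strict saddle property, then almost every initial state
in $\F\times\R^3\times\R^3$ converges to $(R_d,0,\Delta)$.
\item If $\Psi$ has a trap $U$, then $R(t)\in U$ for all $t\ge0$, for a nonempty
open set of initial states.
\end{enumerate}
The same conclusions hold on $\F\times\R^3$ for the controller without
disturbance or adaptation, $\Delta=\bar\Delta\equiv0$, with any
$k_R,k_\Omega>0$.
\end{prop}
\begin{proof} See Appendix~\ref{app:loop}. \end{proof}

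In particular, under~\eqref{eq:gain}, the controller of~\cite{KL} converges almost
globally for every single admissible cone if and only if~\eqref{eq:window} holds.

\section{Numerical Examples}

The values in this section are rounded evaluations of the formulas above, and no
proof depends on them. Table~\ref{tab:alpha} lists the upper end of the
interval~\eqref{eq:window}. The interval is nonempty exactly when it contains
$\alpha=1$, that is, when $\kappa$ does not exceed the value of $\kappa_\beta$
for $\alpha=1$. This value is approximately $1.385$.

\begin{table}[htbp]
\centering
\caption{Largest barrier parameter for which no admissible cone creates a trap}
\label{tab:alpha}
\smallskip
\begin{tabular}{l|ccccccc}
$\kappa$ & $1$ & $1.01$ & $1.05$ & $21/19$ & $1.2$ & $1.3$ & $1.385$\\ \hline
$\alpha^*(\kappa)$ & $\infty$ & $4896$ & $177.7$ & $33.99$ & $6.58$ & $2.14$ & $1.0$
\end{tabular}
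\end{table}

The weights in~\cite{KL} are $G=\diag[0.9,1.1,1.0]$, for which $\kappa=21/19$.
The values $\alpha=15$ and $\alpha=8$ used there both lie in the interval, so no
single admissible cone creates a trap for them. The margin is small. With
$G=\diag[0.8,1.2,1.0]$ we have $\kappa>1.2$, and both values lie outside the
interval.

For a concrete trap, keep $G=\diag[0.9,1.1,1.0]$ and take $R_d=I$, $\alpha=100$,
$\theta=80^\circ$, and
\[
r=[-\sin41.5^\circ,\,0,\,\cos41.5^\circ]^T,\qquad
v=[\sin41.5^\circ,\,0,\,\cos41.5^\circ]^T .
\]
The rotation by about $168.66^\circ$ around the second coordinate axis is a
critical point, with $\sigma\approx0.0835$. There the form $H$ is diagonal in the
basis $w_d,n_2,n_3$, with entries close to $1.82$, $0.29$ and $0.017$. Hence it
is a strict local minimum. By Propositions~\ref{prop:log} and~\ref{prop:rec}, no
spurious minimum remains if $\alpha$ is lowered to $15$ or if the barrier is
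replaced by $1/\sigma$.

\section{Conclusions}

We have characterized the weights and multiplicative barriers for which no single
admissible keep-out cone can create a spurious minimum on $\SO$. For the
logarithmic barrier the answer is an explicit interval of values of $\alpha$,
which is unbounded only for equal weights. This suggests two designs. With one
cone, the reciprocal barrier works for all weights, and it is the only
combination rule that does so, up to an increasing change of scale. With several
disjoint forbidden regions, equal weights and a sufficiently sharp logarithmic
barrier work. The exact criterion concerns the worst placement of one cone. It
does not decide whether a particular cone creates a trap when the criterion
fails, and it does not cover overlapping forbidden regions.

\appendix
\section{Appendix}

Throughout, $\Pi=\spn\{n_0,n_1\}$ and $q_i=n_i\cdot q$. The great circle
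$\Pi\cap\Sph^3$ consists of the rotations from $R_d$ about the softest axis.

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

If $q$ has scalar part $q_0$ and vector part $\mathbf q$, then
$R_d^TR=I+2q_0\hat{\mathbf q}+2\hat{\mathbf q}^2$. Thus
$A=-\tr[G\hat{\mathbf q}^2]=\mathbf q^T(\tr[G]I-G)\mathbf q$, which shows (i).

For (ii), regard $r$ and $\tilde v=R_d^Tv$ as pure quaternions. Multiplication by
a unit quaternion is an isometry, so
\[
r^TR^Tv=(qr\bar q)\cdot\tilde v=q\cdot(-\tilde vqr).
\]
The map $q\mapsto-\tilde vqr$ is an orthogonal involution. It therefore equals
$2P-I$, where $P$ projects onto its fixed space $\{q\mid qr=\tilde vq\}$. This
space is $\spn\{p,pr\}$ for any unit $p$ with $pr\bar p=\tilde v$. Since
$1+\cos\theta=2a$, we obtain $\sigma=1-q^TPq/a$. Conversely, a plane with
orthonormal basis $p,p'$ is obtained from the pure unit quaternions $r=\bar pp'$
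and $\tilde v=pr\bar p$.

For (iii), differentiate along $q\cos t+w\sin t$ with $\|w\|=1$. At $t=0$,
\[
\dot A=2w^TMq,\quad \ddot A=2(w^TMw-A),\quad
\dot\sigma=-2w^TQq,\quad \ddot\sigma=-2(w^TQw-1+\sigma).
\]
We have $\dot E=\dot A-\tau\dot\sigma$ and
$\ddot E=\ddot A-\tau\ddot\sigma-f''\dot\sigma^2$. The identities
$A+\tau(1-\sigma)=\tau(1+\xi)$ and $\xi'=-Af''/\tau^2$ now give both formulas.

For (iv), the first of these identities says that $q^TKq=0$. Since $Mn_0=0$,
\[
w_d^TKq=n_0^TKq=\tau\left(n_0^TQq-(1+\xi)\gamma\right),
\]
which gives~\eqref{eq:stat}. When this quantity vanishes,
\[
w_d^TKw_d=n_0^TKn_0=-\tau(\sigma_d+\xi),\qquad
\tau w_d^TQq=\tau\gamma(\sigma+\xi)=\gamma A .
\]
Substitution into~\eqref{eq:H} gives~\eqref{eq:rad}.

\subsection{Proof of Proposition~\ref{prop:crit}}\label{app:crit}

Note that $1+\xi\ge\sigma+\xi=-\beta/\beta'>0$. Put
$\bar\gamma=\sqrt{1-\sigma}/(1+\xi)$. A direct expansion gives
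\begin{equation}\label{eq:id}
(1-\bar\gamma^2)\frac{1+\xi}{\sigma+\xi}
=\frac{\xi^2+2\xi+\sigma}{(1+\xi)(\sigma+\xi)}=1+D(\sigma).
\end{equation}

To prove (i), suppose that $q\ne\pm n_0$ is a critical point at which $H$ is
positive semidefinite. From~\eqref{eq:rad} and $\sigma_d>0$,
\begin{equation}\label{eq:a1}
2\xi'\gamma^2>\frac{\xi}{\sigma+\xi}\ge0 ,
\end{equation}
so $\xi'>0$ and $\gamma\ne0$. By~\eqref{eq:stat} and the Cauchy--Schwarz
inequality for $Q\succeq0$,
\[
(1+\xi)^2\gamma^2\le(n_0^TQn_0)(q^TQq)=(1-\sigma_d)(1-\sigma).
\]
Hence $\sigma<1$ and $\gamma^2<\bar\gamma^2$. Together with~\eqref{eq:a1}, this
shows that $\sigma\in\T$.

The kernel of $Q$ is two-dimensional, so it contains a unit vector $w\perp q$.
For this vector,
\[
0\le H(w)=w^TMw-\tau(1+\xi)\le m_3-A\,\frac{1+\xi}{\sigma+\xi}.
\]
Moreover, $A\ge m_1(1-\gamma^2)>m_1(1-\bar\gamma^2)$. By~\eqref{eq:id} we conclude
that $\kappa>1+D(\sigma)\ge\kappa_\beta$, contrary to~\eqref{eq:crit}.

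To prove (ii), suppose first that $\xi\ge0$ and $\kappa>\kappa_\beta$. Choose
$\sigma\in\T$ with $1+D(\sigma)<\kappa$. At an interior zero of the nonnegative
function $\xi$ we have $\xi'=0$, and such a point is not in $\T$. Thus
$\xi(\sigma)>0$. Define
\[
q=\bar\gamma n_0+\sqrt{1-\bar\gamma^2}\,n_1,\qquad
t=\frac{\xi\bar\gamma}{\sqrt{1-\bar\gamma^2}},\qquad
p=n_0+tn_1,\qquad Q=pp^T+(1+t^2)n_2n_2^T .
\]
Since $t^2=\xi^2(1-\sigma)/(\xi^2+2\xi+\sigma)\in(0,1)$, the matrix $Q$ comes from
a cone with $\tan(\theta/2)=t$ and $0<\theta<90^\circ$. We have $p\cdot n_0=1$ and
$p\cdot q=(1+\xi)\bar\gamma=\sqrt{1-\sigma}$. Therefore $\sigma_d=0$, the margin
at $q$ is the chosen $\sigma$, and~\eqref{eq:stat} holds.

Both $M$ and $Q$ are block diagonal with respect to
$\Pi\oplus\R n_2\oplus\R n_3$. It follows that $q$ is critical and that $H$ is
diagonal in the basis $w_d,n_2,n_3$. Using $A=m_1(1-\bar\gamma^2)$
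and~\eqref{eq:id},
\begin{align*}
H(w_d)&=A\left(2\xi'\bar\gamma^2-\frac{\xi}{\sigma+\xi}\right)>0,\\
H(n_2)&=m_2-A+\tau(\sigma+t^2)>0,\\
H(n_3)&=m_3-m_1(1+D(\sigma))>0 .
\end{align*}
A small ball about $q$ is thus a trap. A slight decrease of $\theta$ makes the
cone admissible, and the trap persists for all nearby cones.

Suppose next that $\xi(\sigma_0)<0$ for some $\sigma_0$, which we may take in
$(0,1)$. Since $(\sigma\beta)'=-\beta'\xi$, there is $\sigma_1\in(\sigma_0,1)$
with $\sigma_1\beta(\sigma_1)<\sigma_0\beta(\sigma_0)$. Consider the limiting cone
with $\theta=0$ and $P=n_0n_0^T+n_2n_2^T$. Its margin is $\sigma=q_1^2+q_3^2$, so
$\Psi\ge m_1\sigma\beta(\sigma)$, with equality on $\Pi$. Consequently
$U=\{q_1^2+q_3^2>\sigma_0\}$ is a trap. This limiting cone has $v=R_dr$. Moving
$v$ slightly and choosing a still smaller $\theta>0$ gives an open set of
admissible cones for which $U$ remains a trap.

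\subsection{Proof of Proposition~\ref{prop:log}}\label{app:log}

Put $y=1+\xi/\sigma$. Then
\[
D=\frac1{1+\xi}-\frac1y,\qquad D(1+yD)=(y-1)\frac{1-\sigma}{(1+\xi)^2}.
\]
Where $\xi>0$, the inequality defining $\T$ is therefore
\begin{equation}\label{eq:T2}
2\xi'\,yD(1+yD)>(y-1)^2 .
\end{equation}

For the logarithmic barrier, $y=\alpha-\ln\sigma$, $\xi=\sigma(y-1)$, and
$\xi'=y-2$. Thus $\xi\ge0$ on $(0,1]$ exactly when $\alpha\ge1$, which we now
assume. Then $\kappa_\beta\ge1$, and this settles the case $\kappa=1$. As a
function of $y$,
\[
D=D_\alpha(y)=\frac1{1+(y-1)e^{\alpha-y}}-\frac1y .
\]
On $(2,\infty)$ this function is strictly increasing and tends to one. It is
positive exactly when $y>\alpha$, that is, when $\sigma<1$. By~\eqref{eq:T2}, the
set $\T$ corresponds to those $y>2$ for which
\begin{equation}\label{eq:T3}
D_\alpha(y)>0,\qquad
2D_\alpha(y)\left(1+yD_\alpha(y)\right)>1+\frac1{y(y-2)} .
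\end{equation}

Let $\delta>0$. On $(2,\infty)$, the left side of~\eqref{eq:cubic} increases to
infinity with $b$, and the right side decreases from infinity. So the solution
$b$ exists and is unique. We claim that $\kappa\le\kappa_\beta$ if and only if
$D_\alpha(b)\ge\delta$.

Suppose that $D_\alpha(b)\ge\delta$. Any $y>2$ with $0<D_\alpha(y)<\delta$ is then
less than $b$, and comparison with~\eqref{eq:cubic} shows that it
violates~\eqref{eq:T3}. Hence $\inf_\T D\ge\delta$.

Suppose that $D_\alpha(b)<\delta$. If $\delta\ge1$, every large $y$
satisfies~\eqref{eq:T3} and has $D_\alpha(y)<\delta$. If $\delta<1$, there is
$y_1>b$ with $D_\alpha(y_1)=\delta$, and $y_1$ satisfies~\eqref{eq:T3} by
comparison with~\eqref{eq:cubic}. A slightly smaller $y$ does so as well. In both
cases $\inf_\T D<\delta$, which proves the claim.

The inequality $D_\alpha(b)\ge\delta$ reads
$(b-1)e^{\alpha-b}\le(b-1-b\delta)/(1+b\delta)$, which is
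$\alpha\le\alpha^*(\kappa)$. As $\delta\to0$, equation~\eqref{eq:cubic} gives
$b\to\infty$ and $2\delta^2b\to1$, while the logarithm in~\eqref{eq:astar} is
$O(|\ln\delta|)$. This shows (i).

For the power barrier, $\xi=(k-1)\sigma$ and $y=k$. If $k<1$ then $\xi<0$, and if
$k=1$ then $\T$ is empty. If $k>1$, the quantity $kD$ ranges over $(0,k-1)$,
and~\eqref{eq:T2} becomes $2kD(1+kD)>k-1$. This is equivalent to
$kD>(\sqrt{2k-1}-1)/2$. The right side lies in $(0,k-1)$, which shows (ii).

\subsection{Proof of Proposition~\ref{prop:rec}}\label{app:rec}

The form $I-Q$ has two positive and two negative eigenvalues. It is positive on
$\ker M=\R n_0$, so $M+\epsilon(I-Q)\succ0$ for small $\epsilon>0$. A positive
definite form and a symmetric form can be diagonalized in a common basis, and that
basis diagonalizes both $M$ and $I-Q$. Exactly one basis vector lies in $\ker M$.
After rescaling, there are linear coordinates $z$ and constants $\mu_i>0$ with
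\[
q^TMq=\mu_1z_1^2+\mu_2z_2^2+\mu_3z_3^2,\qquad
q^T(I-Q)q=z_0^2+z_1^2-z_2^2-z_3^2 .
\]
The quotient is homogeneous of degree zero. We may therefore represent the points
of $\F$, up to an overall sign, by $(\cos\phi,\sin\phi,z_2,z_3)$ with
$z_2^2+z_3^2<1$. Then
\[
\frac A\sigma=\frac{\mu_1\sin^2\phi+\mu_2z_2^2+\mu_3z_3^2}{1-z_2^2-z_3^2}.
\]
For $i=2,3$, the derivative with respect to $z_i$ is $z_i$ times a positive
function. The critical points are thus $z_2=z_3=0$ with $\phi=0$ or $\pi/2$
modulo $\pi$. Their Hessians have signs $(+,+,+)$ and $(-,+,+)$, which shows (i).

We prove (ii) by showing that every level curve of $\Phi$ is a straight line
through the origin. Fix $\psi\in(0,\Phi_\infty)$. Let $\mathcal I$ be the set of
$\sigma\in(0,1)$ for which $\Phi(A,\sigma)=\psi$ has a solution $A=f(\sigma)$. By
the implicit function theorem, $\mathcal I$ is open and $f$ is $C^2$. For each
$A_1>0$ we have $\Phi(A_1,\sigma)>\psi$ when $\sigma$ is small. Hence $\mathcal I$
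contains all small $\sigma$, and $f(\sigma)\to0$ as $\sigma\to0$. Where $f'>0$,
put $\ell=f/f'$ and $\xi=\ell-\sigma$.

\emph{Step 1: a differential inequality.} At a point $\sigma\in\mathcal I$ with
$f'>0$, call $\gamma\in[0,1)$ \emph{realizable} if
\begin{equation}\label{eq:gram}
0\preceq\Gamma=
\begin{bmatrix}1&(1+\xi)\gamma\\(1+\xi)\gamma&1-\sigma\end{bmatrix}
\preceq\frac1a\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix}.
\end{equation}
We claim that every realizable $\gamma$ satisfies
\begin{equation}\label{eq:ode}
2\xi'\gamma^2\le\xi/\ell .
\end{equation}

Let $m=f(\sigma)/(1-\gamma^2)$ and $G=\diag[g,m/3,2m/3]$ with $g>m$. Then $m_1=m$,
the basis $n_i$ does not depend on $g$, and $A=A_0+g(q_2^2+q_3^2)$ with $A_0$
independent of $g$. Put $q=\gamma n_0+\sqrt{1-\gamma^2}\,n_1$, so that
$A(q)=f(\sigma)$.

By~\eqref{eq:gram}, the quadratic form on $\Pi$ with matrix $a\Gamma$ in the basis
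$n_0,q$ lies between zero and the Euclidean form. It can thus be written as
$\cos^2\!\phi_1\,p_1p_1^T+\cos^2\!\phi_2\,p_2p_2^T$ for an orthonormal basis
$p_1,p_2$ of $\Pi$. Let $P$ be the projection onto the span of
\[
p_1\cos\phi_1+n_2\sin\phi_1,\qquad p_2\cos\phi_2+n_3\sin\phi_2 .
\]
The form $Q=P/a$ restricts to $\Gamma$ on $\Pi$. The resulting cone has half-angle
$\theta$ and $\sigma_d=0$, its margin at $q$ is $\sigma$, and~\eqref{eq:stat}
holds.

Suppose that~\eqref{eq:ode} fails. By~\eqref{eq:rad}, the restriction of
$E=A-f(\sigma)$ to $\Pi\cap\Sph^3$ has a strict local minimum at $q$, with value
zero. Choose a small ball $U$ about $q$, on whose closure the margin lies in
$\mathcal I$, such that $E>0$ at the two points of $\partial U\cap\Pi$. Since $E$
is nondecreasing in $g$, it is positive on a fixed neighborhood of these two
points for all large $g$. On the rest of $\partial U$, the quantity
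$q_2^2+q_3^2$ is bounded away from zero. So $E>0$ on all of $\partial U$ when $g$
is large. The functions $E$ and $\Phi(A,\sigma)-\psi$ have the same sign, and
therefore $U$ is a trap. Moving $v$ slightly away from $R_dr$ makes the cone
admissible without changing $\theta$ or destroying the trap. This contradiction
proves~\eqref{eq:ode}.

The value $\gamma=0$ is always realizable. Thus $\xi\ge0$ wherever $f'>0$.

\emph{Step 2: the level curve near the constraint boundary.} For $\gamma^2=3/4$
and $\sigma=\xi=0$, both inequalities in~\eqref{eq:gram} are strict, because
$a<1$. Since $0\le\sigma,\xi\le\ell$, there is $\epsilon>0$ with
$(0,\epsilon]\subset\mathcal I$ such that this $\gamma$ is realizable whenever
$f'/f>1/\epsilon$. At such points~\eqref{eq:ode} gives
\begin{equation}\label{eq:ode2}
\xi'\le\frac23\,\frac{\xi}{\sigma+\xi},\qquad\text{and hence}\qquad
\ell'\le\frac53 .
\end{equation}

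As $\ln f\to-\infty$ at zero, there are $\sigma_j\to0$ with
$(f'/f)(\sigma_j)\to+\infty$. Take $j$ so large that $\ell(\sigma_j)<\epsilon/6$.
Moving to the right from $\sigma_j$ within $(0,\epsilon/2]$, as long as
$f'/f>1/\epsilon$ we have
\[
\ell(\sigma)\le\ell(\sigma_j)+\tfrac53\sigma
\le\ell(\sigma_j)+\tfrac56\epsilon<\epsilon .
\]
By continuity of $f'/f$, the condition $f'/f>1/\epsilon$ persists up to
$\epsilon/2$. Letting $j\to\infty$ gives $0\le\xi\le\frac23\sigma$ on
$(0,\epsilon/2]$.

By~\eqref{eq:ode2}, $\xi'\le2\xi/(3\sigma)$ on this interval, so
$\xi\sigma^{-2/3}$ is nonincreasing. It is also nonnegative and tends to zero as
$\sigma\to0$. Therefore $\xi=0$, and $f=C\sigma$ on $(0,\epsilon/2]$ for some
$C>0$.

\emph{Step 3: continuation.} Let $(0,s]\subset(0,1]$ be the largest interval of
this form on which $\Phi(C\sigma,\sigma)=\psi$. Suppose that $s<1$. Then
$s\in\mathcal I$, $f'>0$ near $s$, and $\xi(s)=0$. Both inequalities
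in~\eqref{eq:gram} are strict at $\sigma=s$, $\gamma=0$. A fixed small $\gamma>0$
is therefore realizable near $s$. By~\eqref{eq:ode}, $\xi'$ is bounded above there
by a constant multiple of $\xi\ge0$. Gr\"onwall's inequality gives $\xi=0$
slightly beyond $s$, a contradiction.

Hence $s=1$, and the level set $\{\Phi=\psi\}$ is the segment $A=C\sigma$. At each
of its points, $\Phi(A/\sigma,1)=\Phi(C,1)=\psi$. This shows (ii).

\subsection{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

To prove (i), scale $G$ so that $M=I-n_0n_0^T$. Suppose that there is a sequence
$\alpha\to\infty$ with critical points $q\ne\pm n_0$ at which the Hessian of
$\Psi$ is positive semidefinite. We omit the sequence index and assume that
$q\to q^*$.

Suppose first that $q^*\in\F$. Near $q^*$ we have $\Psi\to A$ in $C^2$, so $q^*$
is a critical point of $A=1-q_0^2$ with positive semidefinite Hessian. The
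critical points with $q_0=0$ have negative curvature along $n_0$, and thus
$q^*=\pm n_0$. For large $\alpha$, the function $\Psi$ is strictly geodesically
convex on a fixed ball about $q^*$. Its only critical point in that ball is
$q^*$, a contradiction.

By disjointness, exactly one margin vanishes at $q^*$, say $\sigma_1$. Let $P$ and
$a$ belong to this cone, and put
\[
y=\alpha-\sum_i\ln\sigma_i,\quad x=q^TPq,\quad x_d=n_0^TPn_0,\quad
\epsilon=\frac Ay,\quad \lambda=\frac{\epsilon}{a\sigma_1},\quad
\nu=1-A-\lambda x .
\]
The terms $\ln\sigma_i$ with $i\ge2$ have bounded first and second derivatives
near $q^*$. The constants in the $O(\epsilon)$ terms below are therefore uniform
along the sequence. The critical point equation $\nabla A+\epsilon\nabla y=0$
becomes
\begin{equation}\label{eq:m1}
\nu q+\lambda Pq=q_0n_0+O(\epsilon).
\end{equation}
Take a unit vector $w\in\ker P$ with $w\perp q$, and differentiate $Ay$ twice
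along $q\cos t+w\sin t$. The cross term is $2\dot A\dot y=-2\epsilon\dot y^2\le0$.
Also $\dot x=0$, $\ddot x=-2x$, and $\ddot A\le2(1-A)$. Hence
\[
0\le\ddot A+\epsilon\ddot y\le2\nu+O(\epsilon).
\]
Equation~\eqref{eq:m1} thus remains valid when $\nu$ is replaced by
$\nu_+=\max\{\nu,0\}$. Apply $P$ and $I-P$ to it and take norms:
\[
(\nu_++\lambda)\sqrt x=|q_0|\sqrt{x_d}+O(\epsilon),\qquad
\nu_+\sqrt{1-x}=|q_0|\sqrt{1-x_d}+O(\epsilon).
\]
We have $x\to a\in(0,1)$, and $x_d<a$ by admissibility. So $x>x_d$ eventually, and
\[
\nu_++\lambda\le|q_0|+O(\epsilon),\qquad \nu_+\ge|q_0|-O(\epsilon).
\]
It follows that $\lambda=O(\epsilon)$. This contradicts
$\lambda/\epsilon=1/(a\sigma_1)\to\infty$ and shows (i).

To prove (ii), let $s\in(\theta,\pi/2)$ and define
\[
q^*=n_0\cos s+n_1\sin s,\quad
p=n_0\cos(s-\tfrac\theta2)+n_1\sin(s-\tfrac\theta2),\quad P=pp^T+n_2n_2^T .
\]
The cone is admissible because $\theta/2<s-\theta/2<\pi/2$, and $\sigma(q^*)=0$.
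Consider the minimization of $A$ on $\Sph^3$ subject to $q^TPq\le a$. With the
multiplier $\lambda=m_1\sin2s/\sin\theta>0$, the Lagrangian $A+\lambda q^TPq$ is
stationary at $q^*$. The tangent plane of the constraint boundary is
$\spn\{n_2,n_3\}$. On it, half of the Hessian of the Lagrangian is
\[
\diag\left[m_2-m_1\sin^2s+\lambda(1-a),\ \ m_3-m_1\sin^2s-\lambda a\right].
\]
The first entry is positive, and the second tends to $m_3-m_1>0$ as $s\to\pi/2$.
Fix $s$ so that both are positive. By the second-order sufficient condition for
constrained minima, $q^*$ is a strict local minimum of $A$ on $\{\sigma\ge0\}$.

Choose a small closed ball $\mathcal B$ about $q^*$ that excludes $\pm n_0$, and a
number $A_1>A(q^*)$, such that $A>A_1$ on $\partial\mathcal B\cap\{\sigma\ge0\}$.
Let $U=\{q\in\mathcal B\cap\F\mid\Psi<A_1\}$. This set is nonempty for all large
$\alpha$, since $\Psi\to A$ pointwise on $\F$. Its closure avoids
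$\partial\mathcal B$ because $\Psi\ge A$. It also avoids $\{\sigma=0\}$, where
$\Psi$ tends to infinity. So $U$ is open and $\Psi=A_1$ on $\partial U$, which
means that $U$ is a trap.

\subsection{Proof of Proposition~\ref{prop:loop}}\label{app:loop}

Let $\rho=ck_\Delta/k_R$ and $L=k_\Omega I-\rho J$. By~\eqref{eq:gain},
$L\succ0$. In terms of $\eta=\Delta-\bar\Delta-\rho J\Omega$, the closed loop is
\[
J\dot\Omega=-k_Re_R-L\Omega+\eta,\qquad
\dot\eta=-k_\Delta\Omega-\rho(\eta-L\Omega).
\]
With $S=(k_\Delta I+\rho L)^{-1}$, define
\[
\V=\tfrac12\Omega^TJ\Omega+k_R\Psi+\tfrac12\eta^TS\eta .
\]
Using $I-k_\Delta S=\rho SL$, we obtain
\[
\dot\V=-\rho(\eta-L\Omega)^TS(\eta-L\Omega)-k_\Delta\Omega^TSL\Omega ,
\]
which is negative definite in $(\Omega,\eta)$. The sublevel sets of $\V$ are
compact in $\F\times\R^6$, and $\V$ vanishes only at the desired equilibrium. This
proves stability and shows that each solution stays in a compact set. It also
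proves (ii), since a solution with $R(0)\in U$ and
$\V(0)<k_R\min_{\partial U}\Psi$ cannot reach $\partial U$.

Next we show that each solution converges. Put $\zeta=(e_R,\Omega,\eta)$ and
$\V_\epsilon=\V+\epsilon\,e_R\cdot J\Omega$. On a compact sublevel set containing
the solution, $\|\dot e_R\|$ is bounded by a multiple of $\|\Omega\|$. For small
$\epsilon>0$, Young's inequality then gives
$\dot\V_\epsilon\le-C_1\|\zeta\|^2$ with $C_1>0$. On the same set, both
$\|\nabla\V_\epsilon\|$ and the speed of the solution are at most $C_2\|\zeta\|$.

Let $\V_\infty$ be the limit of $\V_\epsilon$ along the solution. If it is reached
in finite time, the solution is an equilibrium. Otherwise we use the
\L ojasiewicz inequality~\cite{loj}: near any point $z_0$, a real analytic
function $F$ satisfies $|F-F(z_0)|^{1-\mu}\le C\|\nabla F\|$ for some $C>0$ and
$\mu\in(0,1)$. Apply it to $\V_\epsilon$ on a finite cover of the limit set of the
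solution. For large $t$ and some $\mu$, it follows that
$-\frac{d}{dt}(\V_\epsilon-\V_\infty)^\mu$ is at least a positive multiple of
$\|\zeta\|$. The solution therefore has finite length. It converges to an
equilibrium, at which $\zeta=0$.

Finally, assume the strict saddle property. At an undesired equilibrium, the
Hessian $X$ of $\Psi$ has a negative eigenvalue. A number $s>0$ is an eigenvalue
of the linearized closed loop if the symmetric matrix
\[
Js^3+k_\Omega s^2I+(k_RX+k_\Delta I)s+ck_\Delta X
\]
is singular. This matrix has a negative eigenvalue at $s=0$ and is positive
definite for large $s$, so such an $s$ exists.

We apply the center-stable manifold theorem~\cite[Theorem~III.7]{shub} to the
time-one map. It gives a neighborhood of the equilibrium such that all points
whose forward orbits stay in this neighborhood lie in a $C^1$ submanifold of
positive codimension. Countably many such neighborhoods cover the undesired
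equilibria. A solution that converges to an undesired equilibrium lies in one of
the corresponding submanifolds at some integer time. The time-one map is a local
diffeomorphism, so preimages of null sets are null. This proves (i).

Without disturbance or adaptation, omit $\eta$ and take $L=k_\Omega I$. Then
$\dot\V=-k_\Omega\|\Omega\|^2$, the matrix above is replaced by
$Js^2+k_\Omega sI+k_RX$, and the same argument applies.

\begin{thebibliography}{99}

\bibitem{bhat} S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to
continuous global stabilization of rotational motion and the unwinding
phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, 2000.

\bibitem{KL} S.~Kulumani and T.~Lee, ``Constrained geometric attitude control on
$\SO$,'' arXiv:1711.09292, 2017.

\bibitem{kod} D.~E. Koditschek, ``The application of total energy as a Lyapunov
function for mechanical control systems,'' \emph{Contemporary Mathematics},
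vol.~97, 1989.

\bibitem{bullo} F.~Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical
Systems}. Springer, 2004.

\bibitem{KR} D.~E. Koditschek and E.~Rimon, ``Robot navigation functions on
manifolds with boundary,'' \emph{Advances in Applied Mathematics}, vol.~11, 1990.

\bibitem{FK} I.~Filippidis and K.~J. Kyriakopoulos, ``Navigation functions for
everywhere partially sufficiently curved worlds,'' in \emph{IEEE International
Conference on Robotics and Automation}, 2012.

\bibitem{PKR} S.~Paternain, D.~E. Koditschek, and A.~Ribeiro, ``Navigation
functions for convex potentials in a space with convex obstacles,''
arXiv:1605.00638, 2016.

\bibitem{BD} S.~Berkane and D.~V. Dimarogonas, ``Constrained stabilization on the
$n$-sphere,'' arXiv:1910.01498, 2019.

\bibitem{ST1} M.~Sawant and A.~Tayebi, ``Constrained stabilization on the
$n$-sphere with conic and star-shaped constraints,'' arXiv:2509.02487, 2025.

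\bibitem{ST2} M.~Sawant and A.~Tayebi, ``Dynamic constrained stabilization on the
$n$-sphere (extended version),'' arXiv:2603.27382, 2026.

\bibitem{LM} U.~Lee and M.~Mesbahi, ``Spacecraft reorientation in presence of
attitude constraints via logarithmic barrier potentials,'' in \emph{American
Control Conference}, 2011.

\bibitem{BKG} S.~Barman, S.~R. Kumar, and R.~Gupta, ``Geometric fixed-time sliding
mode control for constrained attitude tracking on $\SO$,'' arXiv:2609.01211, 2026.

\bibitem{MC} F.~L. Markley and J.~L. Crassidis, \emph{Fundamentals of Spacecraft
Attitude Determination and Control}. Springer, 2014.

\bibitem{HJ} A.~Haraux and M.~A. Jendoubi, ``Convergence of solutions of
second-order gradient-like systems with analytic nonlinearities,'' \emph{Journal
of Differential Equations}, vol.~144, 1998.

\bibitem{ZSL} Z.~Zhang, A.~Sarlette, and Z.~Ling, ``Integral control on Lie
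groups,'' arXiv:1410.7614, 2014.

\bibitem{loj} S.~\L ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles
analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}.
CNRS, 1963.

\bibitem{shub} M.~Shub, \emph{Global Stability of Dynamical Systems}. Springer,
1987.

\end{thebibliography}
\end{document}
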